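# COLLAPSE AND RECOVERY OF VARIATIONAL BAYESIAN OPTIMAL DESIGN ON CURVED IDENTIFIED SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Log-concave variational posteriors are attractive in chance constrained design because they preserve convexity, and their bias vanishes in regular identifiable models. We study them when the data identify a finite-dimensional parameter only up to a smooth $m$-dimensional manifold containing no line segment, as can happen in underdetermined nonlinear inverse problems. For regular likelihoods and priors, the best mixture of $N$ Gaussian or log-concave densities has a threshold at $N\asymp n^{m/4}$, where $n$ is the sample size. Far above the threshold it recovers the posterior. Far below it, the mixture abandons every compact set that avoids the minimizers of a score built from the prior, the information and the curvature. This selection rule is exact for Gaussian components, for manifolds curved in every tangent direction, and when the score has a zero. Otherwise it holds up to a dimensional factor. In one convex design problem, for every regular prior and every confidence level $\beta$, the exact Bayesian design is feasible with prior probability $\beta$. For the variational design this probability tends to zero below the threshold and to $\beta$ above it.

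## 1 INTRODUCTION

Consider the Bayesian optimal design problem

$$\underset{x\in\mathscr X}{\text{minimize}}\ \int f(x,\xi)\,\pi(d\xi|\mathbf X_n)\qquad\text{s.t.}\quad \pi\big(g(x,\xi)\le0\,|\,\mathbf X_n\big)\ge\beta .\tag{TP}$$

The design $x$ lies in a Banach space, $\beta\in(0,1)$, and $\pi(\cdot|\mathbf X_n)$ is the posterior of $\xi\in\mathbb R^k$ given $n$ observations from $P_0=P_{\xi_0}$. Jaiswal and Honnappa (2020) propose replacing the posterior by a variational Bayesian (VB) approximation. They point out that a log-concave approximation keeps the feasible set convex, and argue that its bias disappears in large samples. Jaiswal et al. (2023) add convergence rates. These arguments need the data to determine the cost and the constraint in the limit.

Inverse problems, one of the two applications that motivate Jaiswal and Honnappa (2020), often lack this property. If only $d<k$ features $G(\xi)$ are measured, the posterior converges to the prior conditioned on the *identified set* $M=\{\xi:G(\xi)=G(\xi_0)\}$, of dimension $m=k-d$. The chance constraint matters most here, since the uncertainty that it hedges never goes away. Does a variational design still hedge it, and how large must the variational family be?

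We answer these questions for regular likelihoods and priors, when $M$ is smooth and contains no line segment. The approximation is a global near-minimizer of the Kullback-Leibler (KL) divergence over mixtures of $N$ Gaussian or log-concave densities. Theorem 1 shows that the answer changes at $N\asymp n^{m/4}$.

If $N/n^{m/4}\to\infty$, the divergence from the posterior tends to zero. If $N/n^{m/4}\to0$, the components crowd together, however many there are. When the likelihood confines the parameter to a compact $M$, Gaussian mixtures then concentrate on the minimizers over $a\in M$ of

$$\frac{\sqrt{\det\big(DG(a)DG(a)^T\big)}}{\pi(a)}\ \Big(\inf_{S\succ0,\ \det S=1}\ \sum_{j=1}^d\operatorname{tr}(H_{a,j}SH_{a,j}S)\Big)^{m/4}.\tag{1}$$

Here $\pi$ is the prior density and $H_{a,j}$ is the Hessian of $G_j$ on the tangent space of $M$. Log-concave mixtures obey a corresponding rule. It is exact when $M$ is curved in every tangent direction or (1) has a zero, and otherwise holds up to a factor depending on $k$. If (1) has zeros, the selected set does not depend on the prior at all.

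Theorems 2 and 3 carry this over to the design, which can be infeasible with probability tending to one at every level $\beta$. Corollary 1 gives a remedy: after suitable tempering of the likelihood, any $N\to\infty$ recovers the limit of the posterior. For $N\asymp n^{m/4}$ we prove that all limits are absolutely continuous on $M$, but we do not identify them.

The closest earlier work is Lu et al. (2017). They treat Gaussian and Gaussian mixture approximations of posteriors with finitely many nondegenerate modes, and show that a single Gaussian selects the mode of largest Laplace weight. This is the analogue of (1) for $m=0$, and we follow their scheme of matching lower and upper limits. Curvature and the growing number of components have no counterpart there. Wang and Blei (2019) treat identifiable models, while the rates of Zhang and Gao (2020) do not distinguish between points of $M$. The limit of the exact posterior is classical (Hwang 1980; Moon and Schorfheide 2012).

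Without identifiability, Bhattacharya et al. (2020) study the value of the mean-field evidence bound, Kurle et al. (2022) study the gap caused by invariances, and the preprint arXiv:2612.16309 studies variational limits in overfitted mixture models. Sheng et al. (2025) prove mean-field collapse between separated modes. That VB favors regions where its bound is tight was observed by Turner and Sahani (2011). To our knowledge, the selection rule on a curved identified set, and its persistence up to the threshold, are new.

## 2 TWO EXAMPLE PROBLEMS

In both examples $k\ge2$ and $X_i=G(\xi_0)+\eta_i$, with independent standard normal errors $\eta_i\in\mathbb R$. The decision maker minimizes a capacity $x\in\mathbb R$ subject to $s(\xi)\le x$, for a convex load $s$. The optimal design under any measure is therefore the $\beta$-quantile of the load.

### 2.1 Locating a Source from Its Range

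Let $G(\xi)=|\xi|^2/2$ and $s(\xi)=\xi_1$, so that a barrier must be placed beyond a source whose distance is measured. The prior is $\mathscr N(-\varepsilon e_1,I)$ with $\varepsilon>0$. For small $\varepsilon$ the limiting posterior is nearly uniform on a sphere. Below the threshold, however, the variational design converges to $-|\xi_0|$, the most optimistic position compatible with the data.

### 2.2 A Failure That No Regular Prior Repairs

Let $G(\xi)=\xi_1^4+\xi_2^2+\dots+\xi_k^2$ and $s(\xi)=|\xi_1|$. The prior is any density satisfying Assumption 4.1 below, for instance a narrow Gaussian centered at $\xi_0$. The Gauss curvature of $M$ vanishes exactly where $\xi_1=0$. Below the threshold the variational posterior moves there, and the installed capacity converges to zero.

Theorem 3 proves both claims.

## 3 VARIATIONAL BAYES WITH LOG-CONCAVE COMPONENTS

Let $\ell_n(\xi)$ equal $-n^{-1}\log P_\xi(\mathbf X_n)$ up to an additive term free of $\xi$. For a sequence $t=t_n\to\infty$, put

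$$\pi_n(\xi):=Z_n^{-1}\pi(\xi)e^{-t\ell_n(\xi)},$$

where $Z_n$ normalizes. The choice $t=n$ gives the posterior, and $t<n$ gives a tempered posterior.

Let $\mathscr Q$ be any family of log-concave densities on $\mathbb R^k$ that contains the family $\mathscr G$ of all Gaussian densities and is closed under invertible affine changes of variable. The main cases are $\mathscr G$ itself and the family of all log-concave densities. Write $\mathscr Q_N$ for the mixtures of at most $N$ members of $\mathscr Q$. Given integers $N_n\ge1$, a *variational posterior* is any sequence $q_n^*\in\mathscr Q_{N_n}$ with

$$\mathrm{KL}(q_n^*\|\pi_n)\le\inf_{q\in\mathscr Q_{N_n}}\mathrm{KL}(q\|\pi_n)+o(1).\tag{2}$$

It defines the approximate design problem

$$\underset{x\in\mathscr X}{\text{minimize}}\ \mathbb E_{q_n^*}f(x,\xi)\qquad\text{s.t.}\quad q_n^*\big(g(x,\xi)\le0\big)\ge\beta.\tag{VTP}$$

The posterior occupies a tube of width $t^{-1/2}$ about $M$. Where $M$ is curved, a convex set inside this tube has tangential length of order $t^{-1/4}$, and hence volume of order $t^{-\lambda}$, where $\lambda:=d/2+m/4$. This suggests working with

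$$F_n(q):=\mathrm{KL}(q\|\pi)+t\,\mathbb E_q\ell_n=\mathrm{KL}(q\|\pi_n)-\log Z_n,\qquad \Delta_n(q):=F_n(q)-\lambda\log t .$$

## 4 LARGE SAMPLE LIMITS OF (VTP)

### 4.1 Definitions and Assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms, $\Rightarrow$ for weak convergence, and $\omega:=\int e^{-s^2/2}ds$. For a $d$-tuple $B$ of symmetric matrices, $B[v]:=(v^TB_jv)_{j\le d}$. The constants $c,C>0$ may change from line to line.

**Assumption 4.1.** *Let $1\le d<k$ and $m=k-d$.*

1. *The map $G:\mathbb R^k\to\mathbb R^d$ is $C^2$. With $y_0=G(\xi_0)$ and $M=G^{-1}(y_0)$, the derivative $DG$ has rank $d$ on $M$, and $M$ contains no nontrivial line segment.*
2. *The prior density $\pi$ is positive, bounded and continuous, and $|\log\pi(\xi)|\le Ce^{C|\xi|}$.*

The segment condition is automatic if $G$ is real analytic and $M$ is compact.

**Assumption 4.2.** *$P_0$-almost surely there is a sequence $y_n\to y_0$ for which the following hold.*

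1. *For some $C$ and all large $n$, $0\le\ell_n(\xi)\le Ce^{C|\xi|}$.*
2. *For every compact $K$ disjoint from $M$, $\liminf_n\inf_K\ell_n>0$.*
3. *For every $a\in M$ and $\varepsilon>0$ there is a ball about $a$ on which, for all large $n$,*
$$\big|\ell_n-\tfrac12|G-y_n|^2\big|\le\varepsilon|G-y_n|^2.$$
4. *The sequence $\pi_n$ is tight.*

We call the model *confined* if $M$ is compact and condition 2 holds for all closed $K$ disjoint from $M$. Condition 4 then follows from the others.

For the inverse problem $X_i=G(\xi_0)+\eta_i$ with standard Gaussian errors, take $y_n$ to be the sample mean and $\ell_n=\frac12|G-y_n|^2$. Conditions 1–3 hold if $G$ grows at most exponentially, and the model is confined if $|G(\xi)|\to\infty$ as $|\xi|\to\infty$. For other likelihoods, condition 3 is the usual quadratic expansion in the identified parameter, scaled to have identity Fisher information.

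From now on we fix a data sequence for which Assumption 4.2 holds. Assumptions 4.1 and 4.2 are in force throughout. They pass to subsequences, and so do all the lemmas.

**Definition 1** (Local geometry) For $a\in M$, let $T_a$ be a $k\times m$ matrix whose orthonormal columns span $\ker DG(a)$. Put

$$J(a):=\sqrt{\det\big(DG(a)DG(a)^T\big)},\qquad H_{a,j}:=T_a^T\nabla^2G_j(a)T_a .$$

We call $M$ *elliptic* if $H_a[u]\ne0$ for all $a\in M$ and $u\neq0$.

Let $\Phi_a(v,y)$ be the local inverse of $\xi\mapsto(T_a^T(\xi-a),G(\xi))$. For a $d\times k$ matrix $A$, let $L(A)$ be the linear map $v\mapsto(T_a^Tv,Av)$. At $A=DG(a)$ we have $|\det L(A)|=J(a)$ and $L(A)^{-1}(u,0)=T_au$.

**Definition 2** (Score) Regard the members of $\mathscr Q$ as densities of $(u,w)\in\mathbb R^m\times\mathbb R^d$, and set

$$I_H(q):=\int q\log q+\tfrac12\mathbb E_q\big|w+\tfrac12H[u]\big|^2,\qquad \kappa_{\mathscr Q}(H):=\exp\inf_{q\in\mathscr Q}I_H(q)\in[0,\infty).$$

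The *score* of $a\in M$ is $\rho_{\mathscr Q}(a):=J(a)\kappa_{\mathscr Q}(H_a)/\pi(a)$. By affine invariance it does not depend on the choice of $T_a$. We abbreviate $\rho=\rho_{\mathscr Q}$ and $\rho_*=\inf_M\rho$.

Only Theorem 2 uses the remaining assumption and definition.

**Assumption 4.3.** *The set $\mathscr X$ is a closed, bounded, convex subset of a separable reflexive Banach space. The real functions $f$ and $g$ are continuous in $\xi$, and jointly sequentially lower semicontinuous when $\mathscr X$ has the weak topology. The function $f$ is bounded.*

**Definition 3** (Regular measure) Let $V(\nu)$ be the value of (TP) with a probability measure $\nu$ in place of the posterior. We call $\nu$ *regular* if

$$V(\nu)=\inf\{\mathbb E_\nu f(x,\xi):x\in\mathscr X,\ \nu(g(x,\xi)<0)>\beta\}<\infty .$$

For a point mass, with $f$ and $g$ convex in $x$, regularity follows from Slater's condition.

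We use the following standard facts. A log-concave density has log-concave marginals and satisfies $q((1-s)A+sB)\ge q(A)^{1-s}q(B)^s$ for convex sets $A,B$ (Prékopa 1995). If $z\in\mathbb R^k$ is log-concave with mean zero and identity covariance, then (Lovász and Vempala 2007, Section 5):

- $\mathbb Ee^{c|z|}\le C$;
- the density of $z$ is at least $c$ on $\{|z|\le c\}$;
- for each unit vector $v$, the density of $v^Tz$ is at most $1$.

Here $c,C$ depend only on $k$. In particular, for fixed $p\ge2$, the $L^p$ norm of a centered linear function is at most a constant times its $L^2$ norm.

### 4.2 Theoretical Results

We begin with the limit of the exact posterior, a version of the Laplace method of Hwang (1980). Let $\mathscr H^m$ denote surface measure on $M$.

**Lemma 4.1.** *The integral $p_0:=\int_M(\pi/J)\,d\mathscr H^m$ is finite, and $t^{d/2}Z_n\to\omega^dp_0$. Define $d\pi_M:=\pi\,d\mathscr H^m/(p_0J)$. Under $\pi_n$,*

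$$\big(\xi,\sqrt t\,(G(\xi)-y_n)\big)\Rightarrow\pi_M\otimes\mathscr N(0,I_d).$$

*Proof.* Let $\psi(\xi,w)$ be bounded and continuous, and vanish for $\xi$ outside a compact set. We claim that

$$t^{d/2}\int\psi\big(\xi,\sqrt t(G-y_n)\big)\pi e^{-t\ell_n}d\xi\to\int_M\int\psi(a,w)e^{-|w|^2/2}dw\,\frac{\pi(a)}{J(a)}\,\mathscr H^m(da).$$

The contribution away from $M$ is exponentially small. Near $M$, use a partition of unity and substitute $\xi=\Phi_a(v,y_n+w/\sqrt t)$. Then $t\ell_n\to|w|^2/2$ and $t\ell_n\ge|w|^2/4$, so dominated convergence and the coarea formula give the claim.

Taking for $\psi$ cutoffs in $\xi$ that increase to $1$ gives $\liminf t^{d/2}Z_n\ge\omega^dp_0$. Tightness shows that the upper limit is finite and at most $\omega^dp_0$. Dividing by $t^{d/2}Z_n$ gives vague convergence to a probability measure, which is weak convergence. □

Next we show that convexity is incompatible with this limit, however the approximation is computed. Call $\nu$ *convexity preserving* if the feasible set $\{(b,r):\nu(|\xi-b|\le r)\ge\beta'\}$ is convex for every $\beta'\in(0,1)$. Every log-concave density has this property. The argument is the one used for supports of convex measures (Borell 1974).

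**Proposition 4.1.** *If convexity preserving probability measures $\nu_n$ converge vaguely to a nonzero measure $\nu$ supported in $M$, then $\nu$ is supported at one point.*

*Proof.* Let $a,a'$ belong to the support of $\nu$, and let $r>0$. For some $\beta'>0$ and all large $n$, the closed balls of radius $r$ about $a$ and $a'$ have $\nu_n$-mass at least $\beta'$. By convexity, so does the ball about any point of $[a,a']$. That ball is compact, so its $\nu$-mass is at least $\beta'$. As $r$ is arbitrary, $[a,a']\subset M$. Hence $a=a'$. □

**Lemma 4.2.** *Let $K$ be compact and $\varepsilon>0$. Suppose that $q_n\in\mathscr Q$, $q_n(K)\ge\varepsilon$, and $\Delta_n(q_n)$ is bounded above. Then along a subsequence the mean $b_n$ of $q_n$ converges to a point of $K\cap M$, and its covariance $\Sigma_n$ tends to zero.*

*Proof.* We have $\mathbb E_{q_n}\ell_n\le F_n(q_n)/t\to0$. So any vague limit is supported in $M$, and it gives $K$ mass at least $\varepsilon$. By Proposition 4.1 it is an atom at some $a\in K\cap M$.

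Let $\sigma_n^2$ be the largest eigenvalue of $\Sigma_n$. The bound on marginal densities gives $q_n(|\xi-a|<r)\le2r/\sigma_n$. Thus $\limsup\sigma_n\le2r/\varepsilon$ for every $r>0$. Chebyshev's inequality now gives $b_n\to a$. □

To find which point is selected, we first compute the Gaussian score. Put

$$\tau(H):=\inf_{S\succ0,\ \det S=1}\sum_j\operatorname{tr}(H_jSH_jS).$$

Infima of this kind occur in operator scaling (Gurvits 2004) and in affine curvature (Gressman 2019). The reduction to diagonal matrices below is in the spirit of Bennett et al. (2017).

**Lemma 4.3.** *We have $\kappa_{\mathscr G}(H)=\omega^{-k}\big(\tau(H)/(em)\big)^{m/4}$, so $\rho_{\mathscr G}$ is proportional to (1). The function $\tau$ is lower semicontinuous. If $d=1$, then $\tau(H)=m|\det H|^{2/m}$.*

*Proof.* For Gaussian $q$, let $S$ be the covariance of $u$ and $W$ the conditional covariance of $w$ given $u$. The conditional mean of $w$ is an arbitrary affine function of $u$. Optimizing it leaves only the second-order Hermite part of $\frac12H[u]$, and $I_H(q)$ becomes

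$$-k\log\omega-\tfrac k2-\tfrac12\log\det S-\tfrac12\log\det W+\tfrac12\operatorname{tr}W+\tfrac14\sum_j\operatorname{tr}(H_jSH_jS).$$

The optimal $W$ is $I_d$. Writing $S=sS_0$ with $\det S_0=1$, it remains to minimize $-\frac m2\log s+\frac14s^2\tau(H)$. This gives the first formula.

For semicontinuity, write $S=O\operatorname{diag}(s)O^T$ with $O$ orthogonal. The sum defining $\tau$ equals $\sum_{i,l}c_{il}(H,O)s_is_l$, where $c_{il}(H,O)=\sum_j(O^TH_jO)_{il}^2$. Let $H_n\to H$, choose $S_n$ within $1/n$ of optimal for $H_n$, and pass to a subsequence with $O_n\to O$. The coefficients are nonnegative and finite in number. So for each $\varepsilon>0$ we eventually have $c_{il}(H_n,O_n)\ge(1-\varepsilon)c_{il}(H,O)$ for all $i,l$. Hence $\tau(H_n)+1/n\ge(1-\varepsilon)\tau(H)$.

For $d=1$, apply the arithmetic-geometric mean inequality to the squared eigenvalues of $S^{1/2}HS^{1/2}$. Matrices $S$ commuting with $H$ attain or approach equality. □

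The next lemma bounds the cost of a single component. No rate or shape is assumed for its covariance.

**Lemma 4.4.** *There is a constant $C_k\ge1$, depending only on $k$, with the following property. If $q_n\in\mathscr Q$ has mean $b_n\to a\in M$ and covariance $\Sigma_n\to0$, then*

$$\liminf_n\Delta_n(q_n)\ge\log\big(\rho_{\mathscr G}(a)/C_k\big).$$

*If $\mathscr Q=\mathscr G$ or $M$ is elliptic, then $\liminf_n\Delta_n(q_n)\ge\log\rho(a)$.*

*Proof.* *Step 1: reduction.* Fix $\varepsilon\in(0,1)$. Choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ near $a$ and is supported in a ball where $\ell_n\ge\frac{1-\varepsilon}2|G-y_n|^2$ for large $n$. Put

$$R_n=\zeta\,(G-y_n),\qquad e_n=\|R_n\|_{L^2(q_n)}.$$

The first two derivatives of $R_n$ are uniformly bounded and agree with those of $G$ near $a$. Since $\pi$ is bounded and continuous,

$$F_n(q_n)\ge\int q_n\log q_n+\tfrac12(1-\varepsilon)te_n^2-\log\pi(a)-o(1).\tag{3}$$

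Let $\sigma_n^2$ be the largest eigenvalue of $\Sigma_n$, and put $v=\xi-b_n$. Given $A_n\to DG(a)$, use the coordinates $(u,w)=L(A_n)v$. Then $v=T_nu+O(|w|)$ with $T_n\to T_a$. So if $B_n\to\nabla^2G(a)$,

$$B_n[v]=H_n[u]+O(|v||w|),\qquad H_{n,j}:=T_n^TB_{n,j}T_n\to H_{a,j}.\tag{4}$$

For $q\in\mathscr Q$, $y\in\mathbb R^d$ and $s>0$, the substitution $(u,w)\mapsto(s^{1/4}u,s^{1/2}(y+w))$ gives

$$\int q\log q+\tfrac s2\mathbb E_q\big|y+w+\tfrac12H[u]\big|^2\ge\lambda\log s+\log|\det L(A_n)|+\log\kappa_{\mathscr Q}(H).\tag{5}$$

*Step 2: averaged derivatives.* Write $\xi=b_n+\Sigma_n^{1/2}z$. If $\mathscr Q=\mathscr G$, let $\varphi$ be the standard Gaussian density. Otherwise let $\varphi$ be a fixed smooth probability density, supported in the ball on which the density of $z$ is bounded below. Define

$$A_n=\int DR_n(b_n+\Sigma_n^{1/2}z)\varphi(z)\,dz,\qquad B_n=\int\nabla^2R_n(b_n+\Sigma_n^{1/2}z)\varphi(z)\,dz .$$

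These converge to $DG(a)$ and $\nabla^2G(a)$. Integration by parts gives

$$A_n\Sigma_n^{1/2}=-\int R_n\nabla\varphi^Tdz,\qquad\Sigma_n^{1/2}B_{n,j}\Sigma_n^{1/2}=\int R_{n,j}\nabla^2\varphi\,dz .$$

Consequently

$$\bar e_n^{\,2}:=|A_n\Sigma_n^{1/2}|^2+\tfrac12\sum_j|\Sigma_n^{1/2}B_{n,j}\Sigma_n^{1/2}|^2\le C_0^2e_n^2 .\tag{6}$$

In the Gaussian case this is Bessel's inequality for Hermite polynomials, with $C_0=1$. Otherwise it follows from the Cauchy-Schwarz inequality and the lower bound on the density, with $C_0\ge1$ depending only on $k$.

Let $\tilde q_n=\mathscr N(b_n,\Sigma_n)$. Under $\tilde q_n$, the centered version of $A_nv+\frac12B_n[v]$ has $L^2$ norm exactly $\bar e_n$. The error term in (4) has norm $O(\|v\|_4\|w\|_4)=O(\sigma_n\bar e_n)$. So for a suitable vector $y$,

$$\big\|y+w+\tfrac12H_n[u]\big\|_{L^2(\tilde q_n)}\le(1+o(1))C_0e_n .$$

Gaussians maximize entropy at fixed covariance, so $\int q_n\log q_n\ge\int\tilde q_n\log\tilde q_n$. Insert both bounds in (3), apply (5) for the family $\mathscr G$, and use the semicontinuity in Lemma 4.3. We obtain

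$$\liminf_n\Delta_n(q_n)\ge\lambda\log\big((1-\varepsilon)/C_0^2\big)+\log\rho_{\mathscr G}(a).$$

Let $\varepsilon\downarrow0$. Since $2\lambda\le k$, this proves the first claim with $C_k=C_0^k$ for the non-Gaussian value of $C_0$. It also proves the claim for $\mathscr Q=\mathscr G$.

*Step 3: the elliptic case.* Ellipticity means that $|DG(a)v'|+|\nabla^2G(a)[v']|$ is bounded away from zero over unit vectors $v'$. Testing (6) on the leading eigenvector $v'$ of $\Sigma_n$ gives

$$C_0e_n\ge c\big(\sigma_n|A_nv'|+\sigma_n^2|B_n[v']|\big)\ge c\,\sigma_n^2 .$$

Taylor's formula and the moment bounds give

$$R_n(\xi)=R_n(b_n)+DG(b_n)v+\tfrac12\nabla^2G(a)[v]+o(\sigma_n^2)\quad\text{in }L^2(q_n).$$

Now use the coordinates of Step 1 with $A_n=DG(b_n)$ and $B_n=\nabla^2G(a)$. As $w$ is centered,

$$\|w\|_2\le\|R_n(b_n)+w\|_2\le e_n+O(\sigma_n^2)=O(e_n).$$

By (4), replacing $\nabla^2G(a)[v]$ by $H_a[u]$ costs $o(\sigma_n^2)+O(\sigma_ne_n)=o(e_n)$ in $L^2(q_n)$. Therefore

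$$\big\|R_n(b_n)+w+\tfrac12H_a[u]\big\|_{L^2(q_n)}\le(1+o(1))e_n .$$

Combine (3) and (5), this time for $\mathscr Q$, and let $\varepsilon\downarrow0$. □

The upper bounds need two tools. The first is a form of the mixture bounds of Jaakkola and Jordan (1998).

**Lemma 4.5.** *Let $q=\sum_i\alpha_iq_i$ be a finite mixture of arbitrary densities, and let $\varphi_i>0$ be functions with $\sum_i\varphi_i\le1$. Then*

$$\sum_i\alpha_i\big(F_n(q_i)+\log\alpha_i\big)\le F_n(q)\le\sum_i\alpha_i\big(F_n(q_i)+\log\alpha_i-\mathbb E_{q_i}\log\varphi_i\big).$$

*In particular, a mixture of $N$ densities has $\Delta_n(q)\ge\min_i\Delta_n(q_i)-\log N$.*

*Proof.* With $r_i=\alpha_iq_i/q$ in place of $\varphi_i$, the right side equals $F_n(q)$. Now use $r_i\le1$ and $\sum_ir_i\log(r_i/\varphi_i)\ge0$. □

For $z\in\mathbb R^k$, let $l_z(\xi):=G(z)-y_n+DG(z)(\xi-z)$ be the linearized residual.

**Lemma 4.6.** *Let $a_n\to a\in M$. Let $\xi_n$ be random vectors such that $Y_n:=t^{1/4}|\xi_n-a_n|+t^{1/2}|l_{a_n}(\xi_n)|$ satisfies $\sup_n\mathbb Ee^{cY_n}<\infty$ for some $c>0$. Then $\mathbb E\log\pi(\xi_n)\to\log\pi(a)$, and*

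$$t\,\mathbb E\Big|\ell_n(\xi_n)-\tfrac12\big|l_{a_n}(\xi_n)+\tfrac12\nabla^2G(a)[\xi_n-a_n]\big|^2\Big|\to0 .$$

*Proof.* On events where $Y_n$ is bounded by a constant, both convergences are uniform, by continuity of $\pi$, Taylor's formula and Assumption 4.2(3). If $\xi_n$ lies in a small fixed ball about $a$, then $t\ell_n\le t|G-y_n|^2\le C(1+Y_n)^4$. Otherwise $t\le CY_n^4$. Everywhere, $\ell_n+|\log\pi|\le C\exp(Ct^{-1/4}Y_n)$. So all terms are bounded by $C(1+Y_n)^4\exp(Ct^{-1/4}Y_n)$, which is uniformly integrable for large $n$. □

The next lemma contains the reason for collapse. Below the threshold, every neighborhood of a good point has room for all the components, whatever other mass is already there.

**Lemma 4.7.** *Let $a\in M$, $\gamma>\log\rho(a)$ and $1\le N_n'=o(t^{m/4})$. For any probability densities $p_n$, there are $q_n\in\mathscr Q_{N_n'}$ and balls $U_n$, with centers tending to $a$ and radii tending to zero, such that*

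$$\Delta_n(q_n)\le\gamma-\log N_n'\ \text{ for large }n,\qquad q_n(U_n)\to1,\qquad p_n(U_n)\to0 .$$

*Proof.* Put $h=t^{-1/4}$ and $r_n=(h\,N_n'^{\,1/m})^{1/2}$, so that $r_n\to0$. Note that $|\Phi_a(v,y_n)-\Phi_a(v',y_n)|\ge|v-v'|$. Hence the balls of radius $r_n$ about the points $\Phi_a(3jr_ne_1,y_n)$, for $1\le j\le r_n^{-1/2}$, are disjoint. Let $U_n$ be one of least $p_n$-mass, with center $\Phi_a(v_0,y_n)$. Then $p_n(U_n)\to0$ and $v_0\to0$.

Choose $\bar q\in\mathscr Q$ with $\gamma_0:=I_{H_a}(\bar q)+\log(J(a)/\pi(a))<\gamma$, and let $(u,w)\sim\bar q$. For a constant $D$ to be fixed below, let $v_1,\dots,v_{N_n'}$ be the points of $v_0+Dh\mathbb Z^m$ nearest to $v_0$. Put $a_i=\Phi_a(v_i,y_n)$, and let $q_{n,i}\in\mathscr Q$ be the density of

$$\xi_i=a_i+L(DG(a_i))^{-1}(hu,h^2w).$$

Let $q_n$ be the uniform mixture of the $q_{n,i}$. Since $|v_i-v_0|=O(r_n^2)$ and $h\le r_n^2$, we have $q_n(U_n)\to1$.

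Uniformly in $i$, we have $a_i\to a$ and $(\xi_i-a_i)/h\to T_au$. Also $l_{a_i}(\xi_i)=h^2w$, and

$$\int q_{n,i}\log q_{n,i}=\int\bar q\log\bar q+\lambda\log t+\log J(a)+o(1).$$

Lemma 4.6, applied along arbitrary sequences of indices, shows that $\Delta_n(q_{n,i})\to\gamma_0$ uniformly in $i$.

Finally, take $\varphi_i(\xi)=e^{-|\xi-a_i|/h}/\sum_je^{-|\xi-a_j|/h}$. By the triangle inequality, for large $n$,

$$-\mathbb E\log\varphi_i(\xi_i)\le\mathbb E\log\Big(1+e^{C(|u|+|w|)}\sum_{j\in\mathbb Z^m\setminus\{0\}}e^{-D|j|}\Big),$$

with $C$ independent of $D$. By dominated convergence we can fix $D$ so that the right side is less than $\gamma-\gamma_0$. Lemma 4.5 completes the proof. □

For $N_n'=1$ the density just constructed satisfies the hypotheses of Lemma 4.4. Together with $\mathscr G\subset\mathscr Q$, this gives

$$\rho_{\mathscr G}/C_k\le\rho\le\rho_{\mathscr G}\quad\text{on }M.\tag{7}$$

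Above the threshold, we cut the posterior with Gaussian windows, as in stochastic localization (Eldan 2013). The windows are narrow enough that curvature is negligible inside each.

**Lemma 4.8.** *If $N_n/t^{m/4}\to\infty$, then $\inf_{q\in\mathscr G_{N_n}}\mathrm{KL}(q\|\pi_n)\to0$.*

*Proof.* Put $h=\max\{t^{-1/2},(N_n^{1/m}t^{1/4})^{-1/2}\}$. Then $\sqrt t\,h^2\to0$ and $N_nh^m\to\infty$. Fix $\eta\in(0,1)$. By Lemma 4.1 there is an $r$ such that

$$\Omega_n:=\{\xi:|\xi|\le r,\ \sqrt t\,|G(\xi)-y_n|\le r\}$$

has $\pi_n$-mass at least $1-\eta$ for large $n$.

Riemann sums of a Gaussian converge uniformly in the shift of the grid. So there are constants $\varepsilon,c_1,r'>0$, depending only on $\eta$ and $k$, such that the functions $\varphi_z(\xi)=c_1e^{-|\xi-z|^2/(2h^2)}$, for $z\in\varepsilon h\mathbb Z^k$, satisfy

$$\sum_z\varphi_z(\xi)\le1,\qquad\sum_{z:\,|z-\xi|\le r'h}\varphi_z(\xi)\ge1-\eta\qquad\text{for all }\xi .$$

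Let $\Lambda_n$ consist of the grid points within $r'h$ of $\Omega_n$. These points approach a compact part of $M$ uniformly. Their grid cells lie in $\{|\xi|\le r+1,\ |G-y_n|\le Ch\}$, which has volume $O(h^d)$. Hence $|\Lambda_n|=O(h^{-m})$, which is eventually at most $N_n$.

For $z\in\Lambda_n$, define the Gaussian density

$$q_z=W_z^{-1}\varphi_z\,e^{-t|l_z|^2/2},$$

where $W_z$ normalizes. For $\xi\in\Omega_n$ with $|\xi-z|\le r'h$, we have $\sqrt t\,|G-y_n-l_z|=O(\sqrt t\,h^2)$. Thus $t\ell_n=\frac t2|l_z|^2+o(1)$ there, uniformly. It follows that

$$(1-\eta)^2Z_n\le\sum_{z\in\Lambda_n}\int_{\Omega_n\cap\{|\xi-z|\le r'h\}}\varphi_z\pi e^{-t\ell_n}d\xi\le(1+o(1))\sum_{z\in\Lambda_n}\pi(z)W_z .\tag{8}$$

Under $q_z$, the vectors $(\xi-z)/h$ and $\sqrt t\,l_z(\xi)$ each have covariance at most the identity. Their means are uniformly bounded. Indeed, the mean of $q_z$ minimizes $|\xi-z|^2/h^2+t|l_z(\xi)|^2$, and $l_z$ has a zero within $O(h)$ of $z$, because $|G(z)-y_n|=O(h)$ and $DG(z)$ has a uniformly bounded right inverse.

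Lemma 4.6 therefore applies along any sequence $z_n\in\Lambda_n$, after passing to a convergent subsequence. Its Hessian term is negligible because $\sqrt t\,h^2\to0$. So, uniformly in $z$,

$$F_n(q_z)-\mathbb E_{q_z}\log\varphi_z=-\log(\pi(z)W_z)+o(1).$$

Mix the $q_z$ with weights proportional to $\pi(z)W_z$. By Lemma 4.5 and (8), the divergence of this mixture from $\pi_n$ is at most $-2\log(1-\eta)+o(1)$. Let $\eta\downarrow0$. □

We can now prove the main result. Put $\theta=1$ if $\mathscr Q=\mathscr G$ or $M$ is elliptic, and $\theta=C_k$ otherwise. The *selected set* is

$$M^*:=\{a\in M:\rho(a)\le\theta\rho_*\}.$$

**Theorem 1** Under Assumptions 4.1 and 4.2, the following hold $P_0$-almost surely for every variational posterior (2).

1. *Collapse.* If $N_n/t^{m/4}\to0$, then $q_n^*(K)\to0$ for every compact $K$ disjoint from $M^*$. If the model is confined, then $q_n^*$ is tight and all its weak limits are supported in $M^*$. If in addition $\theta=1$ and $\rho_*>0$, then
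$$\mathrm{KL}(q_n^*\|\pi_n)=\log(t^{m/4}/N_n)+\log(\omega^dp_0\rho_*)+o(1).$$
2. *Critical order.* If $\liminf N_n/t^{m/4}>0$, then $\mathrm{KL}(q_n^*\|\pi_n)=O(1)$, the sequence $q_n^*$ is tight, and all its weak limits are absolutely continuous with respect to $\pi_M$.
3. *Recovery.* If $N_n/t^{m/4}\to\infty$, then $\mathrm{KL}(q_n^*\|\pi_n)\to0$ and $q_n^*\Rightarrow\pi_M$.

*Proof.* *Part 1.* Write $b(q)$ and $\Sigma(q)$ for the mean and covariance of $q$, and define

$$\Psi(a):=\lim_{\delta\downarrow0}\liminf_n\ \inf\{\Delta_n(q):q\in\mathscr Q,\ |b(q)-a|+|\Sigma(q)|<\delta\}.$$

This function is lower semicontinuous by construction. Lemma 4.4 and (7) give $\Psi\ge\log(\rho/\theta)$ on $M$. So $M':=\{a\in M:\Psi(a)\le\log\rho_*\}$ is a closed subset of $M^*$.

Fix a compact $K$ disjoint from $M'$, and $\varepsilon>0$. We claim that

$$\Gamma:=\liminf_n\ \inf\{\Delta_n(q):q\in\mathscr Q,\ q(K)\ge\varepsilon\}>\log\rho_* .$$

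This is clear if $\Gamma=\infty$. Otherwise apply Lemma 4.2 to a subsequence along which $\Delta_n(q_n)\to\Gamma$. It yields a point of $K\cap M$ at which $\Psi\le\Gamma$, and $\Psi>\log\rho_*$ there. We may therefore choose $a\in M$ and real numbers $\gamma,\gamma'$ with

$$\log\rho(a)<\gamma<\gamma'<\Gamma .$$

Write $q_n^*=(1-\alpha_n)p_n+\alpha_np_n'$, where $p_n'$ is the normalized mixture of those components that give $K$ mass at least $\varepsilon$. Let $N_n'$ be their number. If $\alpha_n=1$, take $p_n$ to be any Gaussian density. Suppose that $\alpha_n\ge\alpha>0$ along a subsequence. By Lemma 4.5, $\Delta_n(p_n')\ge\gamma'-\log N_n'$ for large $n$.

Take $q_n$ and $U_n$ from Lemma 4.7, and consider the competitor

$$\hat q_n=(1-\alpha_n)p_n+\alpha_nq_n\in\mathscr Q_{N_n}.$$

Fix $\eta\in(0,1)$. Let $\varphi=1-\eta$ on $U_n$ and $\varphi=\eta$ elsewhere. Apply the upper bound of Lemma 4.5 to the two-term mixture $\hat q_n$, with the functions $1-\varphi$ and $\varphi$. Apply its lower bound to the two-term mixture $q_n^*$. The terms in $F_n(p_n)$ are finite and cancel, as do the entropies of the weights. We are left with

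$$\begin{aligned}F_n(\hat q_n)-F_n(q_n^*)&\le\alpha_n\big(\Delta_n(q_n)-\Delta_n(p_n')\big)-\log(1-\eta)+o(1)\\&\le-\alpha(\gamma'-\gamma)-\log(1-\eta)+o(1).\end{aligned}$$

For small $\eta$ this contradicts (2). Hence $\alpha_n\to0$. Since $q_n^*(K)\le\varepsilon+\alpha_n$ and $\varepsilon$ is arbitrary, $q_n^*(K)\to0$.

Now let the model be confined. By Lemma 4.7, $\mathbb E_{q_n^*}\ell_n\le F_n(q_n^*)/t=O(t^{-1}\log t)$. So every neighborhood of the compact set $M$ has mass tending to one. This gives tightness, and all weak limits are supported in the closed set $M'\subset M^*$.

The same tightness argument applies to near-minimizers of $\Delta_n$ over $\mathscr Q$. When $\theta=1$, Lemmas 4.2 and 4.4 therefore give $\liminf_n\inf_{\mathscr Q}\Delta_n\ge\log\rho_*$. Lemmas 4.5 and 4.7 then give $\Delta_n(q_n^*)+\log N_n\to\log\rho_*$. The expansion follows from Lemma 4.1, which shows that

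$$\mathrm{KL}(q\|\pi_n)=\Delta_n(q)+\tfrac m4\log t+\log(\omega^dp_0)+o(1)\quad\text{uniformly in }q.\tag{9}$$

*Part 2.* Suppose that $D_n:=\inf_{q\in\mathscr Q_{N_n}}\mathrm{KL}(q\|\pi_n)\to\infty$ along a subsequence. Then $N_n'=\lceil t^{m/4}/D_n\rceil$ is $o(t^{m/4})$ and is eventually at most $N_n$. Lemma 4.7 and (9) give $D_n\le\log D_n+O(1)$, a contradiction.

Tightness follows from that of $\pi_n$ and the inequality $q(A)\log(1/\pi_n(A))\le\mathrm{KL}(q\|\pi_n)+\log2$. The divergence is jointly lower semicontinuous under weak convergence. So every weak limit $\nu$ has $\mathrm{KL}(\nu\|\pi_M)<\infty$.

*Part 3.* Combine Lemma 4.8, Pinsker's inequality and Lemma 4.1. □

The measure $\pi_M$ has full support in $M$. So whenever $M^*$ is not dense in $M$, no sequence $N_n=o(t^{m/4})$ recovers the limiting posterior. The next result describes $M^*$ and gives the remedy.

**Corollary 1** Under Assumptions 4.1 and 4.2:

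1. If $\tau(H_a)=0$ for some $a\in M$, then $M^*=\{a\in M:\tau(H_a)=0\}$, whatever the prior and the family $\mathscr Q$.
2. If $m=1$, or if $d=1$ and $M$ is compact, then $M^*=\operatorname{argmin}_M\rho$ for every $\mathscr Q$.
3. Let the model be confined, with $\theta=1$ and $\rho_*>0$. Let the prior be Gaussian with a fixed covariance. For Lebesgue-almost every prior mean, $M^*$ is a single point.
4. If $N_n\to\infty$, however slowly, and $t_n\to\infty$ satisfies $t_n=o(N_n^{4/m})$, then $q_n^*\Rightarrow\pi_M$.

*Proof.* Claim 1 follows from (7) and Lemma 4.3.

For claim 2, we may assume by claim 1 that $\tau(H_a)>0$ everywhere. If $m=1$, this is ellipticity. If $d=1$, it says that $H_a$ is nonsingular. On each connected component of the compact set $M$, the form $H_a$ is definite at a point farthest from the origin, and hence everywhere by continuity. So $M$ is again elliptic.

For claim 3, shifting the prior mean multiplies $\pi$ by a constant times $e^{v^T\xi}$, where $v$ is an invertible linear function of the shift. The selected points are then the maximizers of $v^Ta-\log\rho(a)$. Each is a subgradient at $v$ of the finite convex function $v\mapsto\sup_{a\in M}(v^Ta-\log\rho(a))$, which is differentiable almost everywhere. The selected set is nonempty by Theorem 1(1).

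Claim 4 is Theorem 1(3), since $\pi_M$ does not depend on the choice of $t_n$. □

We now return to the design problem.

**Theorem 2** Under Assumptions 4.1–4.3, the following hold $P_0$-almost surely.

1. If $\pi_M$ is regular, then $V(\pi_n)\to V(\pi_M)$. If also $N_n/t^{m/4}\to\infty$, the value of (VTP) converges to $V(\pi_M)$.
2. Suppose that the model is confined, $M^*=\{\xi^\dagger\}$, and $\delta_{\xi^\dagger}$ is regular. If $N_n/t^{m/4}\to0$, the value of (VTP) converges to
$$\min\{f(x,\xi^\dagger):x\in\mathscr X,\ g(x,\xi^\dagger)\le0\},$$
which does not depend on $\beta$.

In each case optimal designs exist for large $n$, and all their weak cluster points solve the limiting problem.

*Proof.* By Lemma 4.1 and Theorem 1, it suffices to treat a sequence $\nu_n\Rightarrow\nu$ with $\nu$ regular. Realize these measures as laws of random vectors $\xi_n\to\xi$ almost surely. If $x_n\to x$ weakly, lower semicontinuity and Fatou's lemma give

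$$\liminf_n\mathbb Ef(x_n,\xi_n)\ge\mathbb Ef(x,\xi),\qquad\limsup_n\mathbb P\big(g(x_n,\xi_n)\le0\big)\le\mathbb P\big(g(x,\xi)\le0\big).\tag{10}$$

The set $\mathscr X$ is weakly sequentially compact. So (10), applied to a constant sequence of measures, shows that each feasible problem has a solution.

If $\nu(g(x,\xi)<0)>\beta$, then $x$ is feasible under $\nu_n$ for large $n$ by the portmanteau theorem, and its cost converges. Regularity gives $\limsup V(\nu_n)\le V(\nu)$. By (10), any weak subsequential limit of optimal designs is feasible under $\nu$, with cost at most the lower limit of $V(\nu_n)$ along that subsequence. Both claims follow. □

Finally, we show that the effect on feasibility can be total.

**Theorem 3** Consider either example of Section 2, with $t=n$, any $\beta\in(0,1)$ and any family $\mathscr Q$ as in Section 3. Draw $\xi_0$ from the prior, and let $q_n^*$ depend measurably on the data. The probability that the optimal design satisfies the true constraint $s(\xi_0)\le x$

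- equals $\beta$ for (TP), for every $n$;
- tends to $0$ for (VTP) if $N_n/n^{(k-1)/4}\to0$;
- tends to $\beta$ for (VTP) if $N_n/n^{(k-1)/4}\to\infty$.

In the second case, for every fixed $\xi_0\ne0$, the design converges to $\min_Ms$ almost surely under $P_0$.

*Proof.* The load has a continuous posterior distribution, so the exact design is feasible with posterior probability exactly $\beta$. Averaging over the data gives the first claim.

For $\xi_0\ne0$, both models satisfy Assumptions 4.1 and 4.2 and are confined, with $d=1$.

In Section 2.1, $M$ is a sphere, $H_a=I_m$ and $J$ is constant. Thus $M$ is elliptic and, by (7), $\rho$ is a positive multiple of $1/\pi$. Hence $M^*=\{-|\xi_0|e_1\}$.

In Section 2.2, $\nabla^2G(a)=\operatorname{diag}(12a_1^2,2,\dots,2)$. This is positive definite when $a_1\ne0$. When $a_1=0$, its null vector $e_1$ is tangent to $M$. By Lemma 4.3 and Corollary 1(1), $M^*=M\cap\{a_1=0\}$.

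In both examples, then, $s=\min_Ms$ on $M^*$. Below the threshold, Theorem 1(1) shows that the law of $s$ under $q_n^*$ converges to the point mass at $\min_Ms$, so its $\beta$-quantile converges to $\min_Ms$. For Lebesgue-almost every $\xi_0$ we have $s(\xi_0)>\min_Ms$. Bounded convergence gives the second claim.

Above the threshold, $q_n^*\Rightarrow\pi_M$. Under $\pi_M$ the distribution function of $s$ is continuous, and strictly increasing on the interval $s(M)$. So the design converges to the $\beta$-quantile of $s$ under $\pi_M$. By the coarea formula, $\pi_M$ is the conditional law of $\xi_0$ given $G(\xi_0)$. Bounded convergence gives the third claim. □

## REFERENCES

arXiv:2612.16309. 2026. "Weak Limits and Phase Transitions in Variational Inference for Mixture Models". Preprint.

Bennett, J., N. Bez, M. G. Cowling, and T. C. Flock. 2017. "Behaviour of the Brascamp-Lieb Constant". *Bulletin of the London Mathematical Society* 49(3):512–518.

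Bhattacharya, A., D. Pati, and S. Plummer. 2020. "Evidence Bounds in Singular Models: Probabilistic and Variational Perspectives". arXiv:2008.04537.

Borell, C. 1974. "Convex Measures on Locally Convex Spaces". *Arkiv för Matematik* 12:239–252.

Eldan, R. 2013. "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme". *Geometric and Functional Analysis* 23(2):532–569.

Gressman, P. T. 2019. "On the Oberlin Affine Curvature Condition". *Duke Mathematical Journal* 168(11):2075–2126.

Gurvits, L. 2004. "Classical Complexity and Quantum Entanglement". *Journal of Computer and System Sciences* 69(3):448–484.

Hwang, C.-R. 1980. "Laplace's Method Revisited: Weak Convergence of Probability Measures". *Annals of Probability* 8(6):1177–1182.

Jaakkola, T. S., and M. I. Jordan. 1998. "Improving the Mean Field Approximation via the Use of Mixture Distributions". In *Learning in Graphical Models*, edited by M. I. Jordan, 163–173. Dordrecht: Kluwer.

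Jaiswal, P., and H. Honnappa. 2020. "Statistical Inference for Approximate Bayesian Optimal Design". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE.

Jaiswal, P., H. Honnappa, and V. A. Rao. 2023. "Bayesian Joint Chance Constrained Optimization: Approximations and Statistical Consistency". *SIAM Journal on Optimization* 33(3). arXiv:2106.12199.

Kurle, R., R. Herbrich, T. Januschowski, Y. Wang, and J. Gasthaus. 2022. "On the Detrimental Effect of Invariances in the Likelihood for Variational Inference". In *Advances in Neural Information Processing Systems* 35. arXiv:2209.07157.

Lovász, L., and S. Vempala. 2007. "The Geometry of Logconcave Functions and Sampling Algorithms". *Random Structures & Algorithms* 30(3):307–358.

Lu, Y., A. Stuart, and H. Weber. 2017. "Gaussian Approximations for Probability Measures on $\mathbb R^d$". *SIAM/ASA Journal on Uncertainty Quantification* 5(1):1136–1165.

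Moon, H. R., and F. Schorfheide. 2012. "Bayesian and Frequentist Inference in Partially Identified Models". *Econometrica* 80(2):755–782.

Prékopa, A. 1995. *Stochastic Programming*. Dordrecht: Kluwer.

Sheng, S., B. Wu, and A. González-Sanz. 2025. "Mode Collapse of Mean-Field Variational Inference". arXiv:2510.17063.

Turner, R. E., and M. Sahani. 2011. "Two Problems with Variational Expectation Maximisation for Time-Series Models". In *Bayesian Time Series Models*, edited by D. Barber, A. T. Cemgil, and S. Chiappa. Cambridge: Cambridge University Press.

Wang, Y., and D. M. Blei. 2019. "Frequentist Consistency of Variational Bayes". *Journal of the American Statistical Association* 114(527):1147–1161.

Zhang, F., and C. Gao. 2020. "Convergence Rates of Variational Posterior Distributions". *Annals of Statistics* 48(4):2180–2207.
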